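\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\K}{\mathcal K}
\newcommand{\G}{\mathcal G}
\begin{document}

\title{Randomized Tracking Control of Uncertain MIMO Nonlinear Systems under the Weakest Frozen-Gain Controllability Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how far the controllability condition on the unknown input gain of a multi-input multi-output (MIMO) system in normal form can be relaxed. Suppose that, at almost every time, the driftless system obtained by freezing the gain is approximately controllable inside every ball. We show that one randomized controller, which knows only the dimensions of the plant, then keeps the filtered tracking error within a prescribed, possibly vanishing, bound with probability one. The condition covers invertible gains and underactuated gains satisfying Chow's rank condition. The dynamics must be locally Lipschitz in the state but only measurable and locally bounded in time, so faults may reverse the control direction without any dwell time. The controller needs exact measurements and unrestricted input amplitude, and the plant must not depend on its random draws. No weaker condition on the frozen gains suffices, even with a known model. Among controllers whose inputs are right-continuous with left limits, randomness is indispensable, already for continuous gains. For the same controllers, gains in a known compact set and drifts bounded in time, we also find the exact condition for bounding the input on unit time windows. In $L^1$ it is full row rank of every matrix in the set. In $L^\theta$, $1<\theta\le\infty$, it is full row rank of every matrix in its convex hull.
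\end{abstract}

\section{Introduction}
This paper concerns the uncertain system
\begin{equation}\label{os}
\begin{cases}
\dot x_i=x_{i+1},\quad i=1,\ldots,n-1,\\
\dot x_n=f(\bar x,t)+g(\bar x,t)u_a,\\
y=x_1,
\end{cases}
\qquad u_a=\rho(t)u+\varepsilon(t),
\end{equation}
with state $\bar x=(x_1,\ldots,x_n)$, $x_i\in\R^m$, and command $u\in\R^p$. The drift $f$, which includes disturbances, the gain $g\in\R^{m\times p}$ and the actuator faults $\rho\in\R^{p\times p}$, $\varepsilon\in\R^p$ are unknown. We write $F=f+g\varepsilon$ and $G=g\rho$. The case $p<m$ is allowed, and $n=1$ gives a general control-affine system. Any tracking design for (\ref{os}) starts from a hypothesis on $G$, usually called its controllability condition.

The classical condition is sign-definiteness of $G+G^T$ \cite{Xu,Bech}. Funnel control uses conditions of the same type \cite{IRS,BIR}, including in recent work on manifolds \cite{KB}. Zhou, Huang and Song \cite{Zhou} require only that $\alpha G+G^T\alpha$ be sign-definite for an unknown positive definite auxiliary matrix $\alpha$, and thereby accommodate intermittent faults. This was extended to over-actuated systems in \cite{Zhou2}, where the underactuated case is explicitly set aside. All of these conditions are much stronger than controllability. For instance, the one in \cite{Zhou} excludes $G=\mathrm{diag}(1,-1)$.

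Other methods remove parts of the restriction. A dense search through controllers handles unknown time-invariant linear plants \cite{Mart}. High-frequency dither gives practical stabilization or tracking under unknown control directions, which may also vary \cite{SK,AP,WTP}. For underactuated systems, Lie brackets can compensate a drift when the input fields are known \cite{MS,GZ1}, and they have been combined with extremum seeking for smooth time-invariant fields \cite{Sutt,GZ2}. We know of no result that guarantees a prescribed error bound for unknown underactuated fields with drift, or for an invertible gain with arbitrary measurable time dependence. It has thus been unclear how much of the gap between controllability and the usual controllability conditions is forced by not knowing the plant.

We show that, for conditions on the frozen gain and with unrestricted inputs, none of it is. The contributions are the following.
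\begin{enumerate}
\item One randomized controller achieves prescribed-performance tracking almost surely for every plant that is locally Lipschitz in the state, measurable and locally bounded in time, and whose frozen gains are controllable in balls at almost every time (Theorem~\ref{main}). No weaker condition on the frozen gains works even for a known plant (Theorem~\ref{exact}).
\item No well-posed deterministic controller (Definition~\ref{wp}) can do the same, or even keep the state bounded, on a family of wheeled robots with continuous gains (Theorem~\ref{det}).
\item The controller of Theorem~\ref{main} has bounded input under a condition that includes that of \cite{Zhou} with bounds uniform in time (Theorem~\ref{bounded}). For gains in a known compact set and drifts bounded in time, we give the exact condition for bounding the input in $L^\theta$ on unit windows, for each $1\le\theta\le\infty$ (Corollary~\ref{tri}).
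\end{enumerate}

Several ingredients are borrowed. Enumeration of candidates goes back to M{\aa}rtensson \cite{Mart}, and the undoing of a driftless motion by time reversal is used by Coron \cite{Coron} and Sontag \cite{Sontag}. Compressing the action toward a deadline comes from prescribed-time control \cite{Song}. Lemma~\ref{window} is a continuous-time relative of the selective prediction theorem of Drucker \cite{Drucker} and Qiao and Valiant \cite{QV}. The new step is to use this principle to make experiments on an arbitrarily varying plant nearly reversible. The results describe what feedback can achieve; the inputs of Theorem~\ref{main} are far too large and fast for direct implementation.

Section II states the problem and two lemmas. Sections III and IV treat control without and with input bounds. Section V applies the results to robots, and Section VI concludes.

\section{Preliminaries and Problem Statement}
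\subsection{Notation}
The Euclidean norm and its induced matrix norm are denoted by $\|\cdot\|$, and $\mathrm{co}$ is the convex hull. We write $\bar x=(\zeta,x_n)$, where $\zeta=(x_1,\ldots,x_{n-1})$ is absent if $n=1$. The maps $z\mapsto G(\zeta,z,t)$, for fixed $\zeta$ and $t$, are the \emph{frozen gains}. The constant $C$ is nonrandom and may change from line to line.

\subsection{Controllability in Balls}
\begin{definition}\label{cb}
A locally Lipschitz map $\Gamma:\R^m\to\R^{m\times p}$ is \emph{controllable in balls} if, for every open ball $\Omega$, the system $z'=\Gamma(z)v$ can be steered from each point of $\Omega$ arbitrarily close to the center, in finite time, with integrable $v$ and without leaving $\Omega$.
\end{definition}

A map of rank $m$ everywhere has this property, since straight segments can be followed. So does a smooth map whose columns and their iterated Lie brackets span $\R^m$ at every point. Indeed, the Chow--Rashevskii theorem says that any two points of a connected open set can then be joined within that set \cite{AS}.

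\subsection{Problem Statement}
For a reference $y^*$, let $e_i=x_i-y^{*(i-1)}$ and
\[
s=\lambda_1e_1+\cdots+\lambda_{n-1}e_{n-1}+e_n,
\]
where $z^{n-1}+\lambda_{n-1}z^{n-2}+\cdots+\lambda_1$ is Hurwitz. Given a performance function $\psi$, the \emph{objective} is that
\begin{enumerate}
\item the solution exists on $[0,\infty)$, the state is bounded, and $u$ is piecewise continuous with finitely many jumps on bounded intervals;
\item $\|s(t)\|<\psi(t)$ for all $t\ge0$.
\end{enumerate}
The vector $(e_1,\ldots,e_{n-1})$ is the state of a stable linear filter driven by $s$. Hence $\psi\to0$ gives asymptotic tracking.

\begin{assumption}\label{A1}
The functions $y^*,\ldots,y^{*(n-1)}$ and $\psi>0$ are bounded and Lipschitz, $\|s(0)\|<\psi(0)$, and $s$ is measured exactly and continuously.
\end{assumption}

\begin{assumption}\label{A2}
The maps $F$ and $G$ are Borel measurable and do not depend on the controller's random draws. On each compact subset of $\R^{mn}\times[0,\infty)$ they are bounded, and Lipschitz in $\bar x$ uniformly in $t$.
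\end{assumption}

\begin{assumption}\label{A3}
For almost every $t$, the frozen gain $G(\zeta,\cdot,t)$ is controllable in balls for every $\zeta$.
\end{assumption}

\begin{remark}\label{fault}
No constant in these assumptions is known to the controller. Any initial state is admitted by scaling $\psi$ once $s(0)$ has been measured. If $\rho(t)$ is invertible almost everywhere, Assumption~\ref{A3} holds for $g\rho$ exactly when it holds for $g$. Such faults need no fixed sign, diagonal structure, lower bound or dwell time.
\end{remark}

Let $\K\subset\R^D$ be a closed ball. Call a map $H(z,\tau)\in\R^{D\times p}$, $z\in\K$, \emph{$M$-regular} if it is measurable, bounded by $M$ and $M$-Lipschitz in $z$. For such a map on $\K\times[0,1]$, put
\[
\bar H(z)=\int_0^1H(z,\tau)\,d\tau,\qquad
\Delta(H)=\max_{z\in\K,\ \sigma\in[0,1]}\Big\|\int_0^\sigma\big(H(z,\tau)-\bar H(z)\big)d\tau\Big\|.
\]
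The first lemma shows that $\Delta$ is small on a window of random position and scale, at a rate that does not depend on any regularity in time.

\begin{lemma}\label{window}
Let $B$ be $M$-regular on $\K\times[t_0,t_0+2h]$. Let $T$ be uniform on $[t_0+h,t_0+2h]$, and let $\nu$ be independent of $T$ and uniform on a set of $N$ positive integers. Put $\ell=2^{-\nu}h$ and $H(z,\tau)=B(z,T-2\ell+\ell\tau)$. Then
\[
\E\Delta(H)\le CN^{-\beta},\qquad \beta=1/(2D+4),
\]
where $C$ depends only on $M$, $\K$ and $p$.
\end{lemma}
\begin{IEEEproof}
Fix $z$ and $\sigma$. Let $\phi$ be an entry of $B(z,\cdot)$, extended by zero to $\R$, and let $\chi=1_{[0,\sigma]}-\sigma1_{[0,1]}$. The corresponding entry of the integral defining $\Delta(H)$ is $Z_\nu(T-2\ell)$, where
\[
Z_\nu(a)=\int_0^1\chi(\tau)\phi(a+2^{-\nu}h\tau)\,d\tau.
\]
The function $\chi$ has integral zero, modulus at most one and total variation at most two. Its Fourier transform therefore satisfies $|\hat\chi(\omega)|\le\min\{|\omega|/2,2/|\omega|\}$. Summing two geometric series gives $\sum_\nu|\hat\chi(2^{-\nu}h\omega)|^2\le3$ for all $\omega$. By Plancherel's theorem,
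\[
\E Z_\nu(T-2\ell)^2\le\frac1{Nh}\sum_\nu\|Z_\nu\|_{L^2}^2\le\frac{3\|\phi\|_{L^2}^2}{Nh}\le\frac{6M^2}{N}.
\]
The integral defining $\Delta(H)$ is $2M$-Lipschitz in $z$ and in $\sigma$. For $\eta\le1$, the set $\K\times[0,1]$ has an $\eta$-net of at most $C\eta^{-D-1}$ points. Bounding the maximum over the net by the sum gives $\E\Delta(H)\le C(\eta+\eta^{-D-1}N^{-1/2})$. Take $\eta=N^{-\beta}$.
\end{IEEEproof}

The second lemma shows that a motion can be retraced when $\Delta$ is small.

\begin{lemma}\label{undo}
Let $H$ be $M$-regular on $\K\times[0,1]$, and let $\ell\le1\le q$ and $\tau^*\le\tau_1\le2\tau^*\le1$. Let $X:[0,\tau_1]\to\K$ solve $X'=w+H(X,\tau)v$, where $\|w\|\le M\ell$ and $v$ is a step function with at most $2q$ pieces and $\|v\|\le q$. Suppose $v(\tau^*+\sigma)=-v(\tau^*-\sigma)$ for almost all $\sigma\in[0,\tau_1-\tau^*]$. Then, on that interval,
\[
\|X(\tau^*+\sigma)-X(\tau^*-\sigma)\|\le e^{Cq}\big(\ell+\sqrt{\Delta(H)}\big),
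\]
where $C$ depends only on $M$.
\end{lemma}
\begin{IEEEproof}
Write $\Delta=\Delta(H)$ and $W(\tau)=X(\tau)-X(0)-\int_0^\tau\bar H(X)v$. For $\mu>0$, split $[0,\tau]$ into at most $2q+1/\mu$ intervals of length at most $\mu$ on which $v$ is constant. On each, replace $X$ in $(H-\bar H)v$ by its initial value. Since $\|X'\|\le2Mq$,
\[
\|W(\tau)\|\le M\ell+4M^2q^2\mu+2q\Delta(2q+1/\mu).
\]
Letting $\mu\downarrow\sqrt\Delta$ and using $\Delta\le2M$ gives $\|W\|\le Cq^2(\ell+\sqrt\Delta)$. By the symmetry of $v$, the difference $Y(\sigma)=X(\tau^*+\sigma)-X(\tau^*-\sigma)$ equals
\[
W(\tau^*+\sigma)-W(\tau^*-\sigma)+\int_0^\sigma\big[\bar H(X(\tau^*-\tau))-\bar H(X(\tau^*+\tau))\big]v(\tau^*-\tau)\,d\tau.
\]
The integrand has norm at most $Mq\|Y(\tau)\|$, so Gronwall's inequality gives $\|Y\|\le2e^{Mq}\max\|W\|$.
\end{IEEEproof}

\section{Control Without Input Bounds}
\subsection{Control Design}
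A \emph{word} is a step function $[0,1/2]\to\R^p$ with rational values and breakpoints. Fix a list $v_1,v_2,\ldots$ in which every word occurs infinitely often. Fix also a list $\kappa_1,\kappa_2,\ldots$ in which every polynomial map $\R^m\to\R^p$ with rational coefficients occurs infinitely often. By inserting zeros, arrange that $v_q$ has at most $q$ pieces, $\|v_q\|\le q$, and $\|\kappa_i\|\le i$ on the unit ball. Define
\[
r(t)=\|s(t)\|/\psi(t),\qquad r_k=1-2^{-k},\qquad d_i=2^{-i-1}.
\]
For $i=1,2,\ldots$, the controller runs a feedback phase and then a search phase.

\emph{Feedback phase $i$.} Apply $u=\kappa_i(s/\psi)$ for as long as $r<1/2$.

\emph{Search phase $i$.} Start an attempt whose level is the least $k\ge1$ with $r\le r_k$. An attempt of level $k$ stops at once in two cases. If $r=d_i$, it \emph{succeeds} and the search phase ends. If $r=r_{k+1}$, it \emph{fails} and an attempt of level $k+1$ starts.

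\emph{Attempt of level $k$, starting at $t_0$.} Put $h=4^{-k}$ and draw a deadline $T$ uniformly from $[t_0+h,t_0+2h]$. For each $q\ge k$, draw $\nu_q$ uniformly from the $2^{q^2}$ integers in $[2^{q^2},2^{q^2+1})$. All draws use fresh independent randomness. Set
\[
\ell_q=2^{-\nu_q}h,\qquad a_q=T-2\ell_q.
\]
Since $\nu_{q+1}>\nu_q$, the windows $[a_q,a_q+\ell_q)$ are disjoint, lie in $(t_0,T)$ and approach $T$. The input is zero outside them.

\emph{Trial $q$.} In the $q$th window, apply
\begin{equation}\label{trial}
u(a_q+\ell_q\tau)=\frac1{\ell_q}
\begin{cases}
v_q(\tau),&0\le\tau<\tau_q^*\quad\text{(forward pass)},\\
-v_q(2\tau_q^*-\tau),&\tau_q^*\le\tau<2\tau_q^*\quad\text{(backward pass)},\\
0,&2\tau_q^*\le\tau<1.
\end{cases}
\end{equation}
Here $\tau_q^*$ is the first $\tau\le1/2$ at which $r$ reaches $r(a_q)+2^{-k-2}$, or $1/2$ if there is none. At jumps, $u$ is taken right-continuous.

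\begin{theorem}\label{main}
Under Assumptions~\ref{A1}--\ref{A3}, this controller achieves the objective with probability one.
\end{theorem}
\begin{IEEEproof}
The rules define a unique solution on a maximal interval $[0,t_{\max})$, on which $r<1$. Stability of the filter then bounds $\|\bar x\|$ by a nonrandom constant $C_0$. Consequently $t_{\max}$ can be finite only if an attempt reaches its deadline, a search phase has infinitely many attempts, or infinitely many phases occur in finite time. We exclude these cases.

Let $\K$ be the closed ball about the origin of radius $C_0+2\sup\psi$. Fix an integer horizon $t^*$, on which the constants below may depend. Write (\ref{os}) as $\dot{\bar x}=A(\bar x,t)+B(\bar x,t)u$, and write $r(t)=R(\bar x(t),t)$. On $\K\times[0,t^*+1]$, the function $R$ is Lipschitz and, for some $M$, the map $B$ is $M$-regular and $\|A\|\le M$. In Steps 1--3, we condition on the past at the start $t_0\le t^*$ of an attempt of level $k$ in search phase $i$.

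\emph{Step 1: the errors of the backward passes are summable.} Let $H_q(z,\tau)=B(z,a_q+\ell_q\tau)$. In the time $\tau$, trial $q$ satisfies the hypotheses of Lemma~\ref{undo}. For as long as it runs, its backward pass therefore retraces its forward pass to within
\[
\delta_q=e^{Cq}\big(\ell_q+\sqrt{\Delta(H_q)}\big).
\]
This number is defined whether or not the trial is reached. Put $S=\sum_{q\ge k}\delta_q$. Lemma~\ref{window}, Jensen's inequality and $\ell_q\le2^{-q^2}$ give
\begin{equation}\label{ES}
\E S\le\sum_{q\ge k}e^{Cq}\big(2^{-q^2}+C2^{-\beta q^2/2}\big)\le C4^{-k}.
\end{equation}

\emph{Step 2: failure is unlikely at high levels.} A completed pair of passes displaces the state by at most $\delta_q$, and between pairs its speed is at most $M$. Hence $r\le r_k+C(S+h)$ between pairs and at their starting times. A forward pass raises $r$ by at most $2^{-k-2}$. During a backward pass, $r$ is within $C(\delta_q+\ell_q)$ of a value taken in the forward pass. Thus, throughout the attempt,
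\[
r\le r_k+2^{-k-2}+C(S+h).
\]
Since $r_{k+1}-r_k=2^{-k-1}$, failure requires $C(S+h)\ge2^{-k-2}$. By (\ref{ES}) and Markov's inequality,
\begin{equation}\label{fail}
\mathbb P(\text{the attempt fails})\le C2^{-k}.
\end{equation}

\emph{Step 3: the attempt stops before its deadline.} For almost every $T$,
\begin{equation}\label{leb}
\lim_{\ell\downarrow0}\frac1\ell\int_{T-2\ell}^T\max_{z\in\K}\|B(z,t)-B(z,T)\|\,dt=0.
\end{equation}
This follows from Lebesgue's differentiation theorem, applied for $z$ in a countable dense subset of $\K$, and the uniform Lipschitz bound. The deadline has a density. So, almost surely, (\ref{leb}) holds, all frozen gains at time $T$ are controllable in balls, and $S<\infty$. Fix such an outcome and suppose that the attempt does not stop before $T$.

We have $\|\bar x(a_{q+1})-\bar x(a_q)\|\le\delta_q+M(a_{q+1}-a_q)$. Hence $\bar x(a_q)$ converges to a point $(\zeta_\infty,z_\infty)$, and $r(a_q)\to r_\infty\le r_{k+1}$. The set
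\[
\Omega=\{z\in\R^m:R(\zeta_\infty,z,T)<r_\infty+2^{-k-2}\}
\]
is an open ball containing $z_\infty$, and $R$ vanishes at its center. Its radius is less than $\psi(T)$, so $\{\zeta_\infty\}\times\Omega\subset\K$.

By Definition~\ref{cb} and a rescaling of time, there is an input $v$ on $[0,1/2]$ for which the solution of $Z'=B(Z,T)v$, $Z(0)=(\zeta_\infty,z_\infty)$, satisfies
\begin{equation}\label{good}
\max_\tau R(Z(\tau),T)<r_\infty+2^{-k-2},\qquad R(Z(1/2),T)<d_i.
\end{equation}
Trajectories depend continuously on $v\in L^1$, so we may take $v$ to be a word. Let $q\to\infty$ through the indices with $v_q=v$. By (\ref{leb}) and Gronwall's inequality,
\[
\max_{0\le\tau\le\tau_q^*}\|\bar x(a_q+\ell_q\tau)-Z(\tau)\|\to0.
\]
For large such $q$, the first inequality in (\ref{good}) forces $\tau_q^*=1/2$. The second then gives $r<d_i$ at the end of the forward pass. The attempt would already have succeeded, a contradiction.

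\emph{Step 4: events do not accumulate.} There are countably many attempts, so almost surely none that starts by $t^*$ reaches its deadline. If search phase $i$ has infinitely many attempts before $t^*$, it fails at every large level. By (\ref{fail}), this has probability zero for each $i$. Finally, feedback phase $i\ge2$ starts with $r\le1/4$, and $|\dot r|\le Ci$ during it up to time $t^*$. If it ends by $t^*$, it lasts at least $1/(4Ci)$. The harmonic series diverges, so only finitely many phases end by $t^*$. Hence $t_{\max}\ge t^*$ almost surely, for every $t^*$.
\end{IEEEproof}

\begin{remark}
The two kinds of draws have different roles. The random deadline gives progress through (\ref{leb}). That limit has no rate, so it cannot protect the earlier trials, in which the error may have to rise before a Lie bracket can lower it. The random scales provide this protection. Lemma~\ref{undo} needs only that the gain be weakly close to its average over the window, even if that average is zero.
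\end{remark}

\subsection{Necessity of the Condition and of Randomization}
For a family $\mathcal F$ of locally Lipschitz maps $\R^m\to\R^{m\times p}$, let $\Sigma(\mathcal F)$ consist of the plants that satisfy Assumption~\ref{A2} and have all their frozen gains in $\mathcal F$.

\begin{theorem}\label{exact}
The following are equivalent, with (b) and (c) required for all data satisfying Assumption~\ref{A1}.
\begin{enumerate}
\item[(a)] Every member of $\mathcal F$ is controllable in balls.
\item[(b)] The controller of Section III-A achieves the objective almost surely for each plant in $\Sigma(\mathcal F)$.
\item[(c)] For each plant in $\Sigma(\mathcal F)$, some locally integrable input, chosen with full knowledge of the plant, keeps $\|s\|<\psi$ for all time.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Theorem~\ref{main} shows that (a) implies (b), and (b) clearly implies (c). Assume (c). Take $\Gamma\in\mathcal F$, an open ball $\Omega$ with center $c$ and radius $a$, a point $z\in\Omega$, and $0<\eta<(a-\|z-c\|)/2$. Let $F=0$ and $G=\Gamma(x_n)$. Choose the reference and initial state so that $y^{*(n-1)}(0)=c$, $x_n(0)=z$, and $e_i(0)=0$ for $i<n$.

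The vector $x_n-s$ starts at $c$. While $\|s\|\le a$, its speed has a bound independent of the input, so it stays within $\eta$ of $c$ on a fixed interval $[0,t_1]$. Let $\psi$ decrease from $a-\eta$ to $\eta$ on this interval. The input given by (c) keeps $x_n$ in $\Omega$ and brings it within $2\eta$ of $c$. This proves (a).
\end{IEEEproof}

\begin{definition}\label{wp}
A \emph{deterministic controller} is any rule that determines $u(t)$ from the state history on $[0,t]$, for the given reference and $\psi$. A \emph{randomized controller} also uses a random seed, on which its closed-loop signals depend measurably. A controller is \emph{well posed} on a plant if, almost surely, the closed loop has a solution on $[0,\infty)$, unique on every $[0,t]$, whose input is right-continuous with finite left limits.
\end{definition}

This allows dynamic, switched and sampled laws, including that of Theorem~\ref{main}. Uniqueness gives \emph{causality}: if a controller is well posed on two plants that agree on $[0,t)$, their states and inputs agree on $[0,t]$ almost surely.

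Consider a wheeled robot with position $(y_1,y_2)$, heading $y_3$ and unit sideways drift:
\begin{equation}\label{robot}
\dot y_1=u_1\cos(y_3-c(t)),\qquad \dot y_2=1+u_1\sin(y_3-c(t))+b(t)u_2,\qquad \dot y_3=u_2.
\end{equation}
The heading offset $c$ and the slip coefficient $b\in[-1,1]$ are unknown. Up to sign, the bracket of the two input fields is $(-\sin(y_3-c),\cos(y_3-c),0)$, and the three vectors span $\R^3$. So Theorem~\ref{main} applies for all measurable $b$ and $c$.

\begin{theorem}\label{det}
Fix any initial state. No deterministic controller is well posed and keeps the state of (\ref{robot}) bounded for all continuous $b$ and $c$ with $|b|\le1$.
\end{theorem}
\begin{IEEEproof}
Suppose there is one. Let $K\ge1$, and let $b,c$ be given on $[0,t_0]$ with $b(t_0)=0$ and $y_3(t_0)-c(t_0)\in2\pi\mathbb Z$. We claim that they have a continuous extension for which $\|y\|\ge K$ at some time $t\ge t_0$. Assume not, and put $\eta=1/(10K)$.

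Given $t_j$, the value $u_2(t_j)$ is determined by causality. Continue $c$ affinely with this slope. Let $b=\sum_{l\ge1}w_l$, where $w_l$ is the stop operator \cite{BS} of $c$ with threshold $2^{-l}$. Explicitly, $w_l(t_0)=0$ and $\dot w_l=\dot c$, except that $\dot w_l=0$ when $|w_l|=2^{-l}$ and $w_l\dot c>0$. Then $b$ is continuous and $|b|\le1$. Keep this continuation up to the first time $t_{j+1}$ at which
\begin{equation}\label{jump}
|u_2(t_{j+1})-u_2(t_j)|\ge\eta,
\end{equation}
or forever if there is none. Right-continuity gives $t_{j+1}>t_j$.

Let $\delta$ be the increment of $y_3-c$ since $t_0$. Then $|\dot\delta|\le\eta$, so $|\delta|\le1/2$ for $t\le t_0+5K$. On this range,
\[
\dot y_2=1+\dot y_1\tan\delta+b\dot\delta+b\dot c.
\]
Since $|y_1|<K$, integration by parts bounds the modulus of $\int_{t_0}^t\dot y_1\tan\delta$ by $4K\eta(t-t_0)$. Moreover, $w_l\dot c=w_l\dot w_l+2^{-l}|\dot c-\dot w_l|$. Therefore
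\[
2K>y_2(t)-y_2(t_0)\ge\frac{t-t_0}2+\sum_{l\ge1}2^{-l}\int_{t_0}^t|\dot c-\dot w_l|.
\]
Thus the $t_j$ are finite and increase to some $t_\infty\le t_0+4K$. Each $c-w_l$ has bounded variation and so has a limit at $t_\infty$. As $|w_l|\le2^{-l}$ for every $l$, the function $c$ has a limit as well, and then so do all $w_l$ and $b$. Extend $b$ and $c$ by constants. The resulting plant is continuous, yet by (\ref{jump}) its input has no left limit at $t_\infty$. This contradiction proves the claim.

After any finite initial segment, move $b$ to zero in one time unit, keep it there, and let $c$ grow at unit speed. By hypothesis $y_3$ is bounded for this continuation, so $y_3-c$ meets $2\pi\mathbb Z$ after that time unit. The claim can then be applied. Repeating this for $K=1,2,\ldots$ produces continuous $b,c$ on $[0,\infty)$ with unbounded state, a contradiction.
\end{IEEEproof}

\section{Control With Input Bounds}
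In this section the drift is \emph{bounded in time}, meaning that $F$ is bounded on $\K\times[0,\infty)$ for every compact $\K$.

\subsection{Bounded Amplitude}
\begin{assumption}\label{A4}
For every compact $\K$, the following hold on $\K\times[0,\infty)$. The gain $G$ is bounded. There is a symmetric $C^1$ matrix $\alpha(\zeta,t)$ that is uniformly positive definite and is bounded together with its first derivatives. There is a continuous map $\phi$ from the unit sphere of $\R^m$ to $\R^p$ such that $\xi^T\alpha G\phi(\xi)\le-1$ whenever $\|\xi\|=1$.
\end{assumption}

\begin{remark}\label{hull}
If $\alpha G+G^T\alpha$ is uniformly sign-definite as in \cite{Zhou}, one can take $\phi$ to be a constant multiple of the identity. Assumption~\ref{A4} also holds, with $\alpha=I$, if $G$ takes values in a compact set $\G$ and every matrix in $\mathrm{co}\,\G$ has rank $m$. This is a standard separation argument. For each unit $\xi$, the compact convex set $\{H^T\xi:H\in\mathrm{co}\,\G\}$ omits zero, so some $v$ satisfies $\xi^THv\le-2$ on $\G$. The bound $-1$ persists near $\xi$, and a partition of unity gives $\phi$.
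\end{remark}

\begin{theorem}\label{bounded}
Let Assumptions~\ref{A1}, \ref{A2} and \ref{A4} hold, with drift bounded in time. Almost surely, the controller of Section III-A achieves the objective with finitely many search phases and bounded input.
\end{theorem}
\begin{IEEEproof}
Assumption~\ref{A4} makes $G$ have rank $m$, so Theorem~\ref{main} applies. Take $\alpha$ and $\phi$ for the ball $\K$ in its proof, with $\underline\alpha I\le\alpha\le\bar\alpha I$. Let $\xi=s/\psi$ and $V=\xi^T\alpha\xi$. Since $\|\xi\|<1$ and $\dot\zeta$ is bounded,
\[
\psi\dot V\le2\xi^T\alpha Gu+C
\]
almost everywhere, with $C$ independent of time. Put $\eta=\frac14\sqrt{\underline\alpha/\bar\alpha}$. On the shell $\eta\le\|\xi\|\le1$, taking for $u$ a large multiple of $\phi(\xi/\|\xi\|)$ makes the right side at most $-2$. By the Weierstrass theorem, some rational polynomial map $u=\kappa(\xi)$ makes it at most $-1$.

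Choose $i\ge2$ with $\kappa_i=\kappa$ and $d_{i-1}\le\eta$. If feedback phase $i$ is reached, it starts with $V\le\bar\alpha\eta^2$, and $V$ decreases whenever it exceeds this value. Thus $\|\xi\|\le1/4$, and the phase never ends. The input is bounded in the final feedback phase and piecewise continuous before it.
\end{IEEEproof}

Randomization cannot remove the convex hull requirement, even for an energy bound.

\begin{theorem}\label{lower}
Let $\G\subset\R^{m\times p}$, and suppose that $w^TH=0$ for a unit vector $w$ and some $H\in\mathrm{co}\,\G$. Let $F\equiv w$ and $1<\theta<\infty$. If a randomized controller is well posed for every measurable $G:[0,\infty)\to\G$, then for some piecewise constant such $G$, almost surely,
\[
\sup_{t\ge0}\Big(\|x_n(t)\|+\int_t^{t+1}\|u\|^\theta\Big)=\infty.
\]
\end{theorem}
\begin{IEEEproof}
We may assume that $\G$ is finite, with norms at most $M$. For every $v\in\R^p$, some $H\in\G$ has $w^THv\ge0$. Put $z=w^Tx_n$, so that $\dot z=1+w^TGu$, and define
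\[
\Lambda(t)=\max_{0\le\tau\le t}\Big(|z(\tau)|+\int_{\max(\tau-1,0)}^\tau\|u\|^\theta\Big).
\]
We construct $G$ on consecutive blocks $I_K$ of length $K^2$, $K=1,2,\ldots$. On $I_K$, let $\chi(t)$ be the indicator of $\Lambda(t)<K$. Choose $L$ with $MKL^{1-\theta}\le1/K$, and let $\mathrm{sat}$ be the projection onto the ball of radius $L$. For each admissible gain, the nonrandom function
\[
\bar u(t)=\E[\chi(t)\,\mathrm{sat}\,u(t)]
\]
is right-continuous with left limits, by dominated convergence. By causality, $\bar u(t)$ depends only on the gain before $t$.

At the start of the block, choose $H\in\G$ with $w^TH\bar u\ge0$. Hold $G=H$ until $w^TH\bar u\le-1/K$, and then choose again. Between successive choices, $\bar u$ changes by at least $1/(MK)$. If these times accumulated, extending the gain by a constant would give a measurable gain for which $\bar u$ has no left limit. Hence finitely many choices fill the block, and $w^TG\bar u\ge-1/K$ on it.

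We have $\|u-\mathrm{sat}\,u\|\le L^{1-\theta}\|u\|^\theta$, and $\int\chi\|u\|^\theta\le K$ on each unit interval. Also, $\chi=1$ on an initial time interval, where $|z|<K$. Therefore
\[
2K\ge\E\int_{I_K}\chi\dot z\ge K^2\big(\mathbb P(\sup\nolimits_t\Lambda<K)-2/K\big).
\]
So $\mathbb P(\sup_t\Lambda<K)\le4/K$. These events increase with $K$, and hence their union has probability zero.
\end{IEEEproof}

\subsection{Bounded Integral Effort}
Theorem~\ref{lower} does not extend to $\theta=1$. Suppose a number $\gamma>0$ is known such that
\begin{equation}\label{gam}
\|G(\bar x,t)^Tw\|\ge\gamma\sqrt p\quad\text{for all }\bar x,\ t\text{ and all unit vectors }w.
\end{equation}
Modify the controller as follows. Take $\kappa_i=0$ and $d_i=1/4$. In an attempt of level $k$, put $h=16^{-k}\min\{1,\psi(t_0)\}^2$, draw $T$ as before, and use $\ell_q=2^{-q}h$ and $a_q=T-2\ell_q$ for $q\ge1$.

Trial $q$ now splits its window into $2p$ equal parts, one for each signed coordinate vector $v$ of $\R^p$. In the part for $v$, it applies $u=2pJ_qv/\ell_q$. Once $\|s\|$ has risen by $\gamma J_q/(16p)$ from its value at the start of the part, the input is set to zero for the rest of that part. The trial is \emph{good} if $\|s\|$ falls by at least $\gamma J_q/2$ over the window. Start with $J_1=\sqrt{\ell_1}$. Set $J_{q+1}=2J_q$ after a good trial, and $J_{q+1}=\sqrt{\ell_{q+1}}$ otherwise.

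\begin{theorem}\label{fuel}
Let Assumptions~\ref{A1} and \ref{A2} and inequality (\ref{gam}) hold, with drift bounded in time. Almost surely, the modified controller achieves the objective with $\sup_t\int_t^{t+1}\|u\|<\infty$.
\end{theorem}
\begin{IEEEproof}
As before, $r<1$ and the state is bounded for as long as the solution exists. Hence $\|\dot s\|\le C$ when $u=0$, with $C$ now independent of time. At a time $t$ in an attempt, let $P$ be the sum of $J_q$ over its completed good trials, and $Q$ the sum over its other trials begun so far. Each of the latter follows a run of doublings, possibly empty, so $Q\le P+\sum_q\sqrt{\ell_q}\le P+3\sqrt h$. The switching-off rule gives
\[
\|s(t)\|\le\|s(t_0)\|-\gamma P/2+\gamma Q/8+Ch.
\]
Consequently
\begin{equation}\label{budget}
\|s(t)\|+\frac\gamma8(P+Q)\le\|s(t_0)\|+C4^{-k}\psi(t_0),\qquad \int_{t_0}^t\|u\|\le2p(P+Q).
\end{equation}

Suppose that the attempt reaches a deadline at which (\ref{leb}) holds. By (\ref{budget}), $J_q\to0$ and the input is integrable up to $T$. So the state and $s$ have limits $\bar x_\infty$ and $s_\infty$, with $s_\infty\ne0$ because $r>1/4$. Let $w=s_\infty/\|s_\infty\|$. By (\ref{gam}), some signed coordinate vector $v$ has $w^TG(\bar x_\infty,T)v\le-\gamma$.

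Since $\ell_q/J_q\le\sqrt{\ell_q}\to0$, (\ref{leb}) shows that applying this input for a fraction $\sigma$ of its part changes $\|s\|$ by at most $J_q(-\gamma\sigma+o(1))$, uniformly in $\sigma$. For large $q$ it is therefore not switched off, and the whole trial changes $\|s\|$ by at most $J_q(-7\gamma/8+o(1))$. All late trials are good, which contradicts $J_q\to0$. Thus every attempt stops before its deadline almost surely.

During an attempt, $|\psi(t)/\psi(t_0)-1|\le C16^{-k}$. Together with (\ref{budget}), this rules out failure above a fixed level. A search phase starting at $t_i$ thus has a bounded number of attempts and uses $\int\|u\|\le C\psi(t_i)$. For $i\ge2$, the preceding feedback phase raises $\|s\|-\psi/4$ from zero to $\psi(t_i)/4$ at bounded speed. Hence $\psi(t_i)\le C(t_i-t_{i-1})$. The phases therefore do not accumulate, and the sum of $\psi(t_i)$ over the search phases meeting a unit interval is at most $C+2\sup\psi$.
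\end{IEEEproof}

\begin{corollary}\label{tri}
Let $\G\subset\R^{m\times p}$ be a known compact set, and let $1\le\theta\le\infty$. Under Assumption~\ref{A1}, consider all plants satisfying Assumption~\ref{A2} with gain values in $\G$ and drift bounded in time. A well-posed randomized controller that, on each of them, almost surely achieves the objective with $\sup_t\|u\|_{L^\theta[t,t+1]}<\infty$ exists if and only if
\begin{enumerate}
\item every matrix in $\G$ has rank $m$, when $\theta=1$;
\item every matrix in $\mathrm{co}\,\G$ has rank $m$, when $\theta>1$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
Sufficiency follows from Theorem~\ref{fuel} for $\theta=1$, and from Theorem~\ref{bounded} and Remark~\ref{hull} for $\theta>1$. If $w^TH=0$ for some $H\in\G$ and $w\ne0$, then $G\equiv H$ and $F\equiv w$ make the state unbounded under every input. Necessity for $1<\theta<\infty$ is Theorem~\ref{lower}, and the case $\theta=\infty$ follows from it.
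\end{IEEEproof}

\section{Application to Robotic Systems}
Consider a rigid manipulator
\begin{equation}\label{arm}
\mathcal M(y)\ddot y+\mathcal N(y,\dot y)+\tau_d(t)=\rho(t)u+\varepsilon(t).
\end{equation}
The positive definite inertia matrix $\mathcal M$ and the forces $\mathcal N$ are smooth and unknown. The signals $\tau_d$, $\rho$ and $\varepsilon$ are bounded and measurable, and Assumption~\ref{A1} is in force.

\begin{corollary}
If $\rho(t)$ is invertible for almost every $t$, the controller of Section III-A achieves the objective for (\ref{arm}) almost surely. If $\rho+\rho^T$ is uniformly positive definite, its torque is also bounded.
\end{corollary}
\begin{IEEEproof}
Here $G=\mathcal M^{-1}\rho$, so Theorem~\ref{main} applies. For the second statement, take $\alpha=\mathcal M$ as in \cite{Zhou}, let $\phi$ be a large negative multiple of the identity, and use Theorem~\ref{bounded}.
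\end{IEEEproof}

\begin{remark}
Take $\mathcal M=I$ and let each motor reverse polarity arbitrarily, so that $\G$ consists of the diagonal matrices with entries $\pm1$. No auxiliary matrix covers this family. By Corollary~\ref{tri}, tracking is possible with bounded impulse per unit time, but not with bounded energy per unit time. For the underactuated robot (\ref{robot}), Theorem~\ref{main} and Remark~\ref{fault} give asymptotic tracking of every bounded Lipschitz pose reference, including sideways motion, under the same reversals.
\end{remark}

\section{Conclusion}
Among conditions on the frozen gain, controllability in balls is necessary and sufficient for prescribed-performance tracking of (\ref{os}) with exact measurements and unrestricted inputs. A single randomized controller attains this limit for plants that are locally Lipschitz in the state and measurable and locally bounded in time, and no well-posed deterministic controller does. For gains in a known compact set and drifts bounded in time, the stronger convex hull condition is needed exactly when the input must be bounded on unit windows in $L^\theta$ with $\theta>1$. The effect of measurement noise, and the least input growth in the underactuated case, are left open.

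\end{document}
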